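# Towards Understanding the Rise and Fall of Transferability: A Sharp Window for Two-Layer ReLU Networks on Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Longer pretraining does not always give a better starting point. Liu et al. (2019) observed that transferability rises early in pretraining and then falls, while source performance keeps improving. We prove such a rise and fall, in a form that no downstream algorithm can avoid, for two-layer ReLU networks. Both layers are trained by gradient flow on the logistic loss with weight decay $\lambda$. The source has two clustered classes and an unknown orientation in $\mathbb R^d$, and the learner receives one checkpoint stored at precision $\eta$. We show that 1) from small first-layer weights, the hidden units merge into two directions at rate $e^{-\lambda t}$, at every width and sample size. 2) For every fixed such dataset of rank at least three in an open half-space, at suitable polynomial width and initialization scale, an explicit target task is exponentially hard for statistical queries at initialization, becomes learnable in polynomial time from $O(\log d)$ examples, and then becomes exponentially hard again. The second transition occurs at time $\lambda^{-1}(\log(1/\eta)\pm O(\log d))$. 3) For nearly orthogonal subclasses, nearest-neighbor classification on intermediate features recognizes the subclasses from one example each, whereas every algorithm using a late checkpoint fails with polynomially more examples.

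## 1 Introduction

Pretraining is valuable because a network learns more than its labels require. Features trained on coarse categories, for instance, can separate fine categories that were never annotated (Huh et al., 2016). It is natural to expect this extra knowledge to accumulate as training proceeds.

Liu, Long, Wang and Jordan (2019) found otherwise. When they transferred checkpoints from Food-101 to CUB-200, target accuracy peaked early and then dropped, even though source test accuracy was still increasing. They suggested that late training fits source-specific details and noise. Their theorems concern the kernel regime and do not cover this finding.

The observation raises a basic question. Is a late checkpoint merely harder to fine-tune, or has it lost something? In the first case, a better fine-tuning method could repair the damage. In the second case, no method could.

We show that the second case occurs, in the architecture of Liu et al. with both layers trained by gradient flow on the logistic loss with weight decay. Our source datasets are *clustered*: inner products within a class are positive and exceed those between the classes. The learner knows the source up to a rotation and sees a single finite-precision checkpoint.

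We first prove a deterministic bound on the whole trajectory. Starting from small first-layer weights, every hidden weight lies within $O(e^{-\lambda t})$ of one of two lines. Once this distance is well below the storage precision, the checkpoint reveals only two directions of input space.

We then show that earlier checkpoints reveal much more. For a fixed dataset in an open half-space and a sufficiently wide network, they determine the entire span of the inputs until almost exactly the time when that bound takes effect. If the span has dimension at least three, this yields a target task whose statistical query complexity goes from exponential to polynomial and back along a single run. For small weight decay, the source loss of the useless late checkpoints tends to zero.

Finally, for nearly orthogonal subclasses with coarse labels, we show that the rise is visible to an ordinary nearest-neighbor classifier on the frozen features.

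## 2 Related Work

A decline in transferability has also been reported by Wang et al. (2022) and Hui et al. (2022) in vision, and by Springer et al. (2025) and Rofin et al. (2026) for language models. It is not universal: Neyshabur et al. (2020) observed improvement followed by a plateau.

The closest theoretical work is Xue et al. (2023). For a linear model with a supervised contrastive loss, they prove that subclass features are learned early and are absent from the minimum-norm solution. They support the unlearning by gradient descent with experiments. Springer et al. (2025) analyze overtraining in linear networks. Nwemadji et al. (2026) show that a stronger pretrained alignment can slow LoRA in single-index models. These analyses concern particular probes or fine-tuning procedures. We prove both phases along a nonlinear trajectory, with lower bounds for arbitrary use of the checkpoint. Positive transfer guarantees in other settings include Tripuraneni et al. (2020), Damian et al. (2022) and Boursier and Flammarion (2026).

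The merging of units is a form of neural collapse (Papyan et al., 2020). Phuong and Lampert (2021) and Min et al. (2024, 2025) prove alignment and collapse from small balanced initialization on orthogonally separable data, where different classes have no positive correlations. Xu et al. (2026) study condensation under weight decay and prove angular contraction within an activation cell. Our bound allows positive correlations between classes and changing activation patterns, and it holds at every time. Das et al. (2026) study the related time scale on which weight decay erases the initialization.

Several of our tools are borrowed. The conservation law between layers is from Du et al. (2018), and rotation invariance was used for lower bounds by Ng (2004). The hardness argument for periodic targets follows Song et al. (2017) and Shamir (2018), in the model of Kearns (1998). Moments are extracted from early gradients by Damian et al. (2022) and Wang et al. (2023). Vempala (2010) recovers a subspace from Gaussian points in a convex set, by a different algorithm from ours.

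## 3 Coarse Labels Teach Fine Structure Only for a While

We begin with the intuition. At initialization, each unit is active on a random subset of the inputs, and only those inputs contribute to its gradient. Different units therefore move toward different combinations of inputs. One binary label acts like many random auxiliary tasks, and the hidden layer records structure inside each class.

The inputs of a class are positively correlated, however. A unit that keeps growing on some of them eventually becomes active on all of them. Two such units of the same sign then ascend the same concave function, so the loss no longer drives them apart. Weight decay removes their remaining differences, which were what stored the fine structure. The source task needs none of these differences, so its loss can become small while they disappear.

## 4 When Is a Checkpoint Worth Transferring?

The table summarizes our two separations, under the assumptions of the theorems named. Here $n$ is the number of source inputs.

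| Checkpoint | Periodic target (Theorem 3) | Subclass recognition (Theorem 5) |
|---|---|---|
| Initial | Needs $\Omega(d)$ examples; exponentially hard for statistical queries | Accuracy $o(1)$ with $o(d/(n^4\log^8 n))$ examples |
| Intermediate | $O(\log d)$ examples and polynomial time suffice | Accuracy $1-o(1)$ with one example per subclass |
| Late | Same lower bounds as initially | Same lower bound as initially |

The lower bounds are for these targets. A late checkpoint can still help a task that depends on the two directions it retains.

## 5 Theoretical Analysis

### 5.1 Setup

**Source.** The source distribution is uniform on $(x_i,y_i)$, $i\in[n]$, with $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $y_i\in\{\pm1\}$. Both labels occur. Training and population losses coincide, so overfitting plays no role. The dataset is *$\gamma$-clustered*, for $\gamma>0$, if there are $0\le\nu<\mu\le1$ with $\mu-\nu\ge\gamma$ such that
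$$x_i^\top x_j\ge\mu\ \text{ if }y_i=y_j,\qquad x_i^\top x_j\le\nu\ \text{ if }y_i\ne y_j.$$

**Pretraining.** The network and its initialization are those of Liu et al. (2019):
$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad w_r(0)\sim\mathcal N(0,\kappa^2I),\qquad a_r(0)=s_r\sim\operatorname{unif}\{\pm1\}.$$
Here $\sigma$ is the ReLU and $W=(w_1,\dots,w_m)$. Let $L=\frac1n\sum_i\log(1+e^{-y_if(x_i)})$. Both layers follow gradient flow on $J=L+\frac\lambda2(\|a\|^2+\|W\|_F^2)$, with $\lambda\ge0$. Thus the trajectory is locally absolutely continuous and, for almost every $t$,
$$\dot w_r=a_rg_r-\lambda w_r,\qquad \dot a_r=g_r^\top w_r-\lambda a_r,\qquad g_r=\frac1{\sqrt m}\sum_i\rho_iy_i\mathbb I_{ri}x_i,\tag{1}$$
where $\rho_i=n^{-1}(1+e^{y_if(x_i)})^{-1}$. The gate $\mathbb I_{ri}$ is $1$ if $w_r^\top x_i>0$, is $0$ if $w_r^\top x_i<0$, and lies in $[0,1]$ otherwise.

A unit with $w_r^\top x_i\le0$ for all $i$ is *dead*. In line with the convention $\sigma'(0)=0$, its gates are zero from then on. Solutions exist by the standard theorem for differential inclusions (Filippov, 1988), restarted each time a unit dies. We allow any measurable choice of solution.

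**What the learner knows.** A template dataset is public. The actual source is its image under a hidden, uniformly random $U\in O(d)$. The actual trajectory is the image under $U$ of an independent template trajectory, so it solves (1) with the correct initial law.

The *checkpoint* at time $t$ is obtained by stochastic rounding. Each weight $\theta$ is stored as $\eta\lfloor\theta/\eta+\upsilon\rfloor$, where $0<\eta\le1$ and the variables $\upsilon$ are independent and uniform on $[0,1]$. The learner receives one checkpoint, the values $m,\kappa,\lambda,\eta,t$, and access to the target task. It receives neither the source inputs nor other checkpoints.

**Periodic target.** Let $V$ be the image under $U$ of a subspace specified with the template. The task $Q_V$ draws $v$ uniformly from the unit sphere of $V$. Its examples are
$$x\sim\mathcal N(0,I_d),\qquad y=\chi_v(x):=\operatorname{sign}\sin(\sqrt d\,v^\top x).$$
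A *statistical query* asks for $\mathbb E\,\phi(x,y)$, where $|\phi|\le1$, up to an adversarial error called the tolerance. All asymptotics are as $d\to\infty$, and the parameters, including $t$, may depend on $d$.

- A checkpoint is **useful** if, for each fixed $\varepsilon>0$, a polynomial-time learner reaches error $\varepsilon$ with probability $1-o(1)$ from $O(\log d)$ examples, and another does so from polynomially many queries of constant tolerance.
- A checkpoint is **useless** if, for each $\delta>0$, there is $c>0$ such that for large $d$ no learner of either of the following kinds reaches error $0.49$ with probability above $\delta$: one with $cd$ examples, or one with $e^{cd}$ queries of tolerance $e^{-cd}$. Computation is unrestricted.

### 5.2 Merging of Hidden Units

**Theorem 1 (Hidden units merge into two directions).** *Suppose that the dataset is $\gamma$-clustered, and that $|a_r(0)|=1$ and $\|w_r(0)\|\le1/2$ for all $r$. For every solution of (1) and every $t\ge0$, there are nonzero vectors $u_+,u_-$ such that*
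$$\operatorname{dist}\big(w_r(t),\mathbb Ru_{s_r}\big)\le C\gamma^{-6}e^{-\lambda t}\qquad\text{for all }r,$$
*where $C$ is an absolute constant. If $\nu=0$, then $u_s$ can be taken to be a nonnegative combination of the inputs with label $s$.*

The bound does not depend on $n$, $m$ or $d$, and it does not assume that training converges.

### 5.3 Loss of Transferability

**Theorem 2 (Late checkpoints are useless).** *Consider $\gamma$-clustered datasets of any size. Suppose that $m$ and $1/\gamma$ are at most polynomial in $d$, that $\kappa\le1/(4\sqrt d)$, and that $\dim V\ge3$. There is a constant $B$ such that the checkpoint is useless for $Q_V$ at $t=0$, and whenever $\eta e^{\lambda t}\ge d^B$.*

The proof shows more generally that, with probability $1-o(1)$, a late checkpoint can be simulated by someone who knows $U$ only on a plane (Lemma 2).

### 5.4 A Sharp Window of Transferability

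The next theorem is our main result.

**Theorem 3 (The rise and fall of transferability).** *Fix any clustered dataset whose inputs have rank $K\ge3$ and whose convex hull excludes the origin. Embed it in $\mathbb R^d$ as the template, and let $V$ be the span of the source inputs. Let $d^{K^2+3K+2}\le m\le\operatorname{poly}(d)$ and $\kappa=1/(d\sqrt m)$. There is a constant $B$ such that the following hold for $Q_V$.*

1. *The checkpoint at $t=0$ is useless.*
2. *Every checkpoint with $t\ge1$ and $\eta e^{\lambda t}\le d^{-B}$ is useful.*
3. *Every checkpoint with $\eta e^{\lambda t}\ge d^{B}$ is useless.*
4. *If $\lambda>0$ and $\lambda m\to0$, then with probability $1-o(1)$ the source loss is at least a positive constant at $t=1$, and is $o(1)$ uniformly over the times in part 3.*

For $\lambda>0$ and $\eta=2^{-b}$ with $b/\log d\to\infty$, the transition is at time $(1+o(1))\,b\log2/\lambda$. The theorem also identifies the cause of the loss. If $\lambda=0$ and $\eta\le d^{-B}$, or if the weights are stored exactly, part 2 applies at all times $t\ge1$. Weight decay and finite precision are both needed here.

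The learner in part 2 is not gradient-based. It recovers $V$ from the dead units by linear programming, and it uses exact low rank and a large width. An early useful checkpoint exists without the assumptions on rank and convex hull.

**Theorem 4 (Sources of arbitrary size and rank).** *Fix $K\ge3$. Suppose that $K$ eigenvalues of $\Sigma=\frac1n\sum_iy_ix_ix_i^\top$ are separated from the others by at least $1/\operatorname{poly}(d)$, and let $V$ be their eigenspace. There are $m\le\operatorname{poly}(d)$, $1/\operatorname{poly}(d)\le\kappa\le1/(4\sqrt d)$ and $t_0\le1$ such that, for $\lambda\le1$ and $\eta\le m^{-3}$, the checkpoint at $t_0$ is useful for $Q_V$.*

If the source is also clustered with $1/\gamma\le\operatorname{poly}(d)$, and $\lambda>0$, Theorem 2 supplies the subsequent fall.

### 5.5 One-Shot Recognition from Frozen Features

Now regard each source input as the prototype of a subclass. Pretraining sees only its binary label. A target example is $x_k+\tau\xi$ with label $k\in[n]$, where $\xi\sim\mathcal N(0,I_d)$. The test label is uniform, and accuracy is averaged over all randomness.

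**Theorem 5 (The rise and fall of one-shot recognition).** *Let $n\to\infty$ with $n\le d^{1/10}$, and set $\bar\mu=d^{-1/2}\log n$ and $\tau=1/(n\log^2n)$. Suppose that*
$$1/d\le y_iy_jx_i^\top x_j\le\bar\mu\quad(i\ne j),\qquad(20n\log n)^2\le m\le\operatorname{poly}(d),\qquad\kappa=5n\bar\mu/\sqrt m,$$
*and that $0<\lambda\le1/n$ and $\eta\le1/(d\sqrt m)$. There is a constant $B$ such that the following hold.*

1. *For $t\in[n,2n]$, let $\hat W$ be the stored first layer. Nearest-neighbor classification on the features $\sigma(\hat W^\top x)$, with one example per subclass, has accuracy $1-o(1)$.*
2. *At $t=0$, and whenever $\eta e^{\lambda t}\ge d^B$, every learner with $n_Q=o(d\tau^4)$ examples has accuracy $o(1)$.*
3. *If $\lambda\le d^{-B}$, then with probability $1-o(1)$ the source loss is at least a positive constant on $[n,2n]$, and is $o(1)$ whenever $\eta e^{\lambda t}\ge d^B$.*

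The data assumption holds with probability $1-o(1)$ for a Gaussian hierarchy: normalize $y_i\sqrt{\bar\mu/2}\,u+\xi_i$, where $u$ is a unit vector and $\xi_i\sim\mathcal N(0,I/d)$. For $n=d^{o(1)}$, the late checkpoint needs $d^{1-o(1)}$ examples per subclass to do what the intermediate one does with a single example.

## 6 Conclusion: Behind the Decline

In two-layer ReLU networks on clustered data, random gates make pretraining record structure that the labels do not require. Correlations within each class then open those gates, weight decay shrinks what they recorded, and rounding erases it. The resulting decline involves no overfitting, and no fine-tuning method can undo it. Our results are restricted to one hidden layer, gradient flow and two clustered classes. Whether a comparable window exists for deeper networks, or for sources that are not linearly separable, remains open.

## Appendix A: Proofs of Theorems in Section 5

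We first describe the motion of a single unit and then prove the theorems in order. Positive constants $c,C$ may change between lines. In the proof of Theorem 3 they may depend on the fixed dataset. We write $\Pi_F$ for projection onto $F$, and "w.h.p." for probability $1-o(1)$.

We use the following standard facts (see Vershynin, 2018).

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- For independent uniform unit vectors in $\mathbb R^D$, $\mathbb E\,e^{u\theta^\top\theta'}\le e^{u^2/(2D)}$. Hence $\Pr(|\theta^\top\theta'|>1/2)\le2e^{-D/8}$.
- A standard Gaussian matrix with $D$ rows and $o(D)$ columns has smallest singular value $(1-o(1))\sqrt D$ w.h.p.
- Empirical frequencies of half-spaces in $\mathbb R^D$ converge uniformly to their probabilities when the sample size divided by $D$ tends to infinity.

In particular, for polynomial $m$, w.h.p. all units satisfy $\|w_r(0)\|\le2\kappa\sqrt d$. This is at most $1/2$ in Theorems 2–5, and our trajectory bounds are made on this event.

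Fix a unit and drop its index. Put $\omega=\|w(0)\|\le1/2$ and
$$z=e^{\lambda t}w,\qquad\alpha=se^{\lambda t}a,\qquad h=sg.$$
Then (1) becomes
$$\dot z=\alpha h,\qquad\dot\alpha=h^\top z,\qquad\|h\|\le m^{-1/2}.\tag2$$
The quantity $\alpha^2-\|z\|^2=1-\omega^2$ is conserved, so
$$\max\{\sqrt3/2,\|z\|\}\le\alpha\le1+\|z\|,\qquad|\log\alpha|\le t/\sqrt m.\tag3$$
Integrating (2) gives
$$z=w(0)+s\sum_ib_iy_ix_i,\qquad b_i(t)=\frac1{\sqrt m}\int_0^t\alpha\rho_i\mathbb I_i.\tag4$$
Call $x_i$ an *own* input if $y_i=s$, and an *opposite* input otherwise. The *mass* $M=\sum_ib_i$ is nondecreasing, and $\|\dot z\|\le\dot M$.

**Lemma 1.** *On a $\gamma$-clustered dataset, every own input satisfies*
$$\gamma M/2-3\omega\le x_i^\top z\le\|z\|\le M+\omega.$$
*If $w(0)$ is positive on all own inputs and negative on all opposite inputs, then $z$ stays positive on all own inputs.*

*Proof.* Write $M=P+N$, splitting the sum over own and opposite inputs. An opposite input satisfies $x_j^\top z\le\omega+\nu P-\mu N$. Wherever $\mu N-\nu P>\omega$, all opposite gates are therefore closed, and $\mu N-\nu P$ is nonincreasing. It starts at zero, so $\mu N\le\omega+\nu P$ always. For an own input,
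$$x_i^\top z\ge-\omega+\mu P-\nu N\ge(\mu-\nu^2/\mu)P-2\omega\ge\gamma P-2\omega.$$
Also $M\le2P+\omega/\gamma$, which gives the lower bound. The upper bounds are immediate.

Under the last hypothesis, the same argument gives $\mu N\le\nu P$. Hence $x_i^\top z\ge x_i^\top w(0)+\gamma P>0$. ∎

### A.1 Proof of Theorem 1

The proof has three steps. 1) A unit of large mass is active on all its own inputs. 2) The Lorentz product of two such units of the same sign cannot increase. 3) Their relative growth is bounded, which turns this monotonicity into a Euclidean estimate.

**Step 1.** Call a unit *saturated* once $M\ge4/\gamma$. Up to and including the moment of saturation, Lemma 1 and (3) give $\|z\|\le5/\gamma$ and $\alpha\le6/\gamma$. In particular, unsaturated units satisfy the theorem for any line. From saturation onward, all own gates equal one, and
$$\gamma M/8\le\alpha\le2M.\tag5$$

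Fix a sign $s$. If no unit of this sign is saturated at time $t$, let $u_s$ be any input with label $s$. Otherwise, use the subscript $0$ for the first such unit to saturate. Consider any unit of sign $s$ that saturates at a time $t_1\le t$, and put $A=\alpha(t_1)\le6/\gamma$ and $A_0=\alpha_0(t_1)$.

**Step 2.** Define the time-dependent, positively homogeneous function
$$\Phi(v)=\frac1{\sqrt m}\Big(\sum_{y_i=s}\rho_ix_i^\top v-\sum_{y_j\ne s}\rho_j\sigma(x_j^\top v)\Big).$$
Since $\mathbb I\,u\le\sigma(u)$ for every $\mathbb I\in[0,1]$, a saturated unit satisfies
$$\Phi(v)\le h^\top v\ \text{ for all }v,\qquad\Phi(z)=h^\top z.\tag6$$
Let $G=\alpha\alpha_0-z^\top z_0$. After time $t_1$, (2) and (6) give
$$\dot G=\alpha_0\big(\Phi(z)-h_0^\top z\big)+\alpha\big(\Phi(z_0)-h^\top z_0\big)\le0.$$
Thus $G\le G(t_1)\le2AA_0$. The vectors $v=z/\alpha$ and $v_0=z_0/\alpha_0$ have norm at most one, so
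$$\|v-v_0\|^2\le2-2v^\top v_0=\frac{2G}{\alpha\alpha_0}\le\frac{4AA_0}{\alpha\alpha_0}.\tag7$$

**Step 3.** Let $R=\alpha/\alpha_0$. By (2) and (6),
$$\frac d{dt}\log R=\Phi(v)-\Phi(v_0)\le h_0^\top(v-v_0).$$
Using (7), the bound $\|h_0\|\le\dot M_0/\alpha_0$, and (5), we obtain
$$\frac d{dt}\sqrt R\le\sqrt{AA_0}\,\frac{\|h_0\|}{\alpha_0}\le\frac{64\sqrt{AA_0}}{\gamma^2}\,\frac{\dot M_0}{M_0^2}.$$
Since $M_0(t_1)\ge A_0/2$, integration yields $\sqrt R\le129\gamma^{-2}\sqrt{A/A_0}$. Applying (7) again,
$$\|z-Rz_0\|=\alpha\|v-v_0\|\le2\sqrt{AA_0R}\le258A\gamma^{-2}\le C\gamma^{-3}.$$
Multiplying by $e^{-\lambda t}$ proves the first claim with $u_s=z_0$.

If $\nu=0$, the proof of Lemma 1 gives $N_0\le1/(2\gamma)$. Take $u_s$ to be the own-input part of $z_0$ in (4). It is nonzero and lies within $1/\gamma$ of $z_0$. As $R\le C\gamma^{-5}$, this replacement adds at most $C\gamma^{-6}$ to the error. ∎

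### A.2 Proof of Theorem 2

Apply Theorem 1 to the template trajectory at time $t$, and let $E_0$ be a plane containing $u_+$ and $u_-$. If the initialization bound fails, use one input of each label as $u_\pm$. Put $E=UE_0$. Let $\mathcal G$ consist of the template trajectory, the rounding variables, the target in template coordinates, and the restriction of $U$ to $E_0$.

**Lemma 2.** *Given $\mathcal G$, the restriction of $U$ to $E_0^\perp$ is a uniformly random isometry onto $E^\perp$. The checkpoint equals a function of $\mathcal G$ except with probability*
$$me^{-d/2}+Cm\sqrt d\,\gamma^{-6}e^{-\lambda t}/\eta.$$

*Proof.* The first claim holds because $U$ is uniform and independent of the template variables and the rounding variables. The weights $a_r$ and the projections $\Pi_Ew_r$ are functions of $\mathcal G$. Round them with the variables $\upsilon$ used for the true checkpoint. Two numbers $\theta,\theta'$ are rounded differently with probability at most $|\theta-\theta'|/\eta$. Sum this over all entries and apply Theorem 1. ∎

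For large $B$, the exceptional probability is $o(1)$ when $\eta e^{\lambda t}\ge d^B$. At $t=0$, the checkpoint is independent of $U$ and the target, so a learner could have sampled it alone. In both cases it suffices to consider learners that receive $\mathcal G$ instead of a checkpoint.

Given $\mathcal G$, we have $v=\Pi_Ev+\beta\theta$, where $\Pi_Ev$ and $\beta$ are known and $\theta$ is a uniform unit vector in $E^\perp$. Let $K=\dim V$. The space $V\cap E^\perp$ contains a subspace of dimension $K-2$, and the squared norm of the projection of $v$ onto it has law $\operatorname{Beta}((K-2)/2,1)$. Hence $\Pr(\beta<\delta/2)\le\delta/2$. Condition on a value of $\mathcal G$ with $\beta\ge\delta/2$.

Write $\langle\cdot,\cdot\rangle$ for the Gaussian $L^2$ inner product. For unit vectors $v,v'$, put $D=d(1-|v^\top v'|)$. The Gaussian characteristic function gives
$$\big|\mathbb E\sin(k\sqrt d\,v^\top x)\sin(l\sqrt d\,v'^\top x)\big|\le e^{-D(k^2+l^2)/2}.$$
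The series $\operatorname{sign}\sin u=\frac4\pi\sum_{k\text{ odd}}k^{-1}\sin ku$ converges boundedly. Summing over $k$ and $l$ shows that $|\langle\chi_v,\chi_{v'}\rangle|\le Ce^{-D}$ when $D\ge1$.

Take two conditionally independent copies $v,v'$. If $|\theta^\top\theta'|\le1/2$, then $D\ge\beta^2d/2$. Therefore
$$\mathbb E\langle\chi_v,\chi_{v'}\rangle^2\le Ce^{-\beta^2d}+2e^{-(d-2)/8}.$$
The left side is the squared Hilbert–Schmidt norm of the operator $\mathbb E[\chi_v\otimes\chi_v]$, and that norm bounds the operator norm. By Markov's inequality, every fixed $\phi$ with $|\phi|\le1$ satisfies
$$\Pr\big(|\langle\phi,\chi_v\rangle|\ge u\big)\le Cu^{-2}e^{-\delta^2d/64}.\tag8$$

*Examples.* Condition also on the target inputs and the learner's coins, which are independent of $v$. With $cd$ binary labels, the learner has at most $2^{cd}$ possible outputs. Error at most $0.49$ requires correlation at least $0.02$ with $\chi_v$. For small $c$, (8) and a union bound show that this has probability $o(1)$.

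*Queries.* Write a query as $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Let the oracle answer $\mathbb E\phi_0$ whenever this is within tolerance. The queries and output produced by always giving this answer do not depend on $\theta$. By (8), the probability that some such answer is invalid, or that this output succeeds, is at most $Ce^{3cd-\delta^2d/64}$. This is $o(1)$ for small $c$.

In both cases the total success probability is at most $\delta/2+o(1)$. ∎

### A.3 Proof of Theorem 3

Parts 1 and 3 follow from Theorem 2. For the rest, we show that 1) knowing $V$ makes the target easy, 2) the dead units determine $V$, and 3) the source loss becomes small.

**Lemma 3.** *Let $K=\dim V$ be fixed. Suppose that one can compute from the checkpoint, in polynomial time, a $K$-dimensional subspace $\hat V$ with $\|\Pi_{\hat V}-\Pi_V\|\le d^{-2}$ w.h.p. Then the checkpoint is useful.*

*Proof.* Take a $d^{-2}$-net of the unit sphere of $\hat V$, of size $d^{O(K)}$. It contains some $v'$ with $\|v-v'\|\le3d^{-2}$. The labels $\chi_v(x)$ and $\chi_{v'}(x)$ can differ only if $\sqrt d\,v^\top x$ is within $1/d$ of $\pi\mathbb Z$, or if $\sqrt d\,|(v-v')^\top x|>1/d$. The first event has probability $O(1/d)$, and so does the second by Chebyshev's inequality.

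Hence $v'$ is w.h.p. consistent with $CK\varepsilon^{-1}\log d$ examples. By a union bound, w.h.p. no net point with error above $\varepsilon$ is consistent with them. Exhaustive search therefore succeeds. A statistical query learner instead estimates the error of every net point to tolerance $\varepsilon/4$. ∎

**Identifying the dead units.** Here $\omega\le2\kappa\sqrt d=o(m^{-1/2})$. On $[0,1]$, (2) and (3) give $\alpha_r\le2$ and $\|z_r\|\le3/\sqrt m$. Hence
$$|f(x_i)|\le6\quad\text{and}\quad\rho_i\ge c\qquad(0\le t\le1).\tag9$$

A unit that is not dead at a time $t\ge1$ has had an open gate throughout $[0,1]$. Its mass is therefore at least $c/\sqrt m$, and Lemma 1 gives $\|z_r\|/\kappa\ge cd$. A dead unit is nonpositive on its own inputs. Lemma 1 then gives $M\le6\omega/\gamma$ and $\|z_r\|/\kappa\le C\sqrt d$.

Let $\zeta=d^{-K-3}$, and let $\hat z_r$ be the stored weight vector multiplied by $e^{\lambda t}/\kappa$. For large $B$, the assumption of part 2 implies
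$$\|\hat z_r-z_r/\kappa\|\le\eta e^{\lambda t}\sqrt d/\kappa\le\zeta.$$
The dead units are thus exactly those with $\|\hat z_r\|\le d^{3/4}$.

**Recovering the span.** Form the polytope
$$\mathcal P=\{x\in[-1,1]^d:\ \hat z_r^\top x\le\zeta\text{ for every dead unit }r\}.$$
It contains every $x_i$. We claim that w.h.p.
$$\|\Pi_{V^\perp}x\|\le3\zeta\sqrt d\qquad\text{for all }x\in\mathcal P.\tag{10}$$

Put $\bar w_r=w_r(0)/\kappa$. Because the convex hull of the inputs excludes the origin, the cone $\{u\in V:u^\top x_i<0\text{ for all }i\}$ is nonempty and open in $V$. So $\Pi_V\bar w_r$ lies in this cone and has norm at most $\zeta$ with probability at least $c\zeta^K$. As $m\zeta^K\ge d^2$, w.h.p. at least $cd^2$ units have this property.

These units are dead from the start, so $z_r/\kappa=\bar w_r$ at all times. Their components in $V^\perp$ are independent standard Gaussians. By uniform convergence over half-spaces, w.h.p. every unit vector $e\in V^\perp$ satisfies $e^\top\bar w_r\ge1$ for one of them. Given $x\in\mathcal P$, take $e$ in the direction of $\Pi_{V^\perp}x$. Since $\|x\|\le\sqrt d$,
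$$\zeta\ge\hat z_r^\top x\ge\|\Pi_{V^\perp}x\|-2\zeta\sqrt d.$$
This proves (10).

Now choose $K$ points of $\mathcal P$ one at a time. Let $F$ be the span of those already chosen. While $\dim F<K$, the sum $\sum_i\operatorname{dist}(x_i,F)^2$ is at least the squared $K$th singular value of the data matrix. So some $x_i$ has distance at least $c$ from $F$. Maximizing each coordinate of $\pm\Pi_{F^\perp}x$ over $\mathcal P$ takes $2d$ linear programs, and finds a point at distance at least $c/\sqrt d$ from $F$.

Let $Y$ have the chosen points as columns, and let $\hat V$ be its range. The singular values of $Y$ have product at least $(c/\sqrt d)^K$, and each is at most $\sqrt{Kd}$. The smallest is therefore at least $cd^{1/2-K}$. By (10), and since the two subspaces have equal dimension,
$$\|\Pi_{\hat V}-\Pi_V\|=\|\Pi_{V^\perp}\Pi_{\hat V}\|\le C\zeta d^K\le d^{-2}.$$
Lemma 3 proves part 2.

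**Lemma 4.** *Assume the hypotheses of Theorem 1, with $L(0)\le1$ and $0<\lambda m\le1$. Suppose that, for each $i$, at least $pm$ units of sign $y_i$ are positive on $x_i$ at all times. If $\varepsilon:=16\lambda^{1/4}/(p\sqrt\gamma)\le1/(2n)$, then*
$$L(t)\le2\varepsilon+2\lambda m+2\sqrt\lambda\qquad\text{for all }t\ge\lambda^{-1/2}.$$

*Proof.* Write $\Theta=(a,W)$ and $T=\lambda^{-1/2}$. A preactivation has derivative zero almost everywhere on its zero set. Hence $\dot J=-\|\dot\Theta\|^2$ almost everywhere, for any choice of gates. Since $J(0)\le2$, we always have $\lambda\|\Theta\|^2\le4$. Moreover, there is $t_0\le T$ at which (1) holds and $\|\dot\Theta\|^2\le2/T$. At that time,
$$\Big(\sum_r\|a_rg_r\|^2\Big)^{1/2}\le\|\dot\Theta\|+\lambda\|\Theta\|\le4\lambda^{1/4}.$$

Let $S_r$ and $S_r'$ be the sums of $\rho_i\mathbb I_{ri}$ over own and opposite inputs. Then
$$m\|g_r\|^2\ge\mu(S_r^2+S_r'^2)-2\nu S_rS_r'\ge\gamma S_r^2.$$
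Also $|a_r(t_0)|\ge1/4$ by (3), and $\sum_rS_r\ge pm\sum_i\rho_i$. By Cauchy–Schwarz,
$$\frac{p\sqrt\gamma}4\sum_i\rho_i\le\frac1{\sqrt m}\sum_r\|a_rg_r\|\le4\lambda^{1/4}.$$

So $\sum_i\rho_i\le\varepsilon\le1/(2n)$, and all margins are nonnegative at $t_0$. For $u\ge0$ we have $\log(1+e^{-u})\le2/(1+e^u)$, which gives $L(t_0)\le2\varepsilon$. Finally, $\|\Theta(t_0)\|\le\sqrt{5m/4}+\sqrt{2T}$. The claim follows from $L(t)\le J(t)\le J(t_0)$. ∎

For part 4, the difference of a positive and a negative input has inner product at least $\gamma$ with every $y_ix_i$. The last hypothesis of Lemma 1 therefore holds on a nonempty open cone in $V$, for each sign. W.h.p. it holds for a constant fraction of the units of each sign. Also $L(0)=\log2+o(1)$.

Lemma 4 applies with constant $p$, $\gamma$ and $n$, and gives $L=o(1)$ for all $t\ge\lambda^{-1/2}$. This range includes all times in part 3. The lower bound on $L(1)$ follows from (9). ∎

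### A.4 Proof of Theorem 4

For $m\ge d$, set
$$\epsilon=(d/m)^{1/4},\qquad\kappa=\frac{\epsilon}{4\sqrt{md}},\qquad t_0=\epsilon\kappa\sqrt m.$$
Write $z_r/\kappa=\bar w_r+\Delta_r$, where $\bar w_r=w_r(0)/\kappa$. On $[0,t_0]$, (2) and (3) give $\alpha_r=1+O(\epsilon)$, $\|\Delta_r\|\le2\epsilon$ and $|f(x_i)|=O(\epsilon)$. Thus $\rho_i=(1+O(\epsilon))/(2n)$.

A gate keeps its initial value unless $|\bar w_r^\top x_i|\le2\epsilon$. Let $\phi_r$ be the fraction of such indices $i$, so that $\mathbb E\phi_r\le2\epsilon$. With $\psi(w)=\frac1n\sum_iy_ix_i\mathbf 1\{w^\top x_i>0\}$, we obtain
$$\Big\|\Delta_r(t_0)-\frac\epsilon2s_r\psi(\bar w_r)\Big\|\le C\epsilon(\epsilon+\phi_r).$$
Consequently, at time $t_0$,
$$S:=\frac1{m\kappa^2}\sum_rs_rz_rz_r^\top=\frac1m\sum_rs_r\bar w_r\bar w_r^\top+\frac\epsilon{2m}\sum_r\big(\psi(\bar w_r)\bar w_r^\top+\bar w_r\psi(\bar w_r)^\top\big)+\mathcal E.$$

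We bound the expected Frobenius norms of the errors. The first sum has independent centered terms and contributes $O(d/\sqrt m)$. The second has mean $\epsilon\Sigma/\sqrt{2\pi}$, because $\mathbb E[\psi(\bar w)\bar w^\top]=\Sigma/\sqrt{2\pi}$, and its fluctuation is $O(\epsilon\sqrt{d/m})$. On the initialization event, $\mathcal E$ contributes $O(\epsilon^2\sqrt d)$. All three errors are $O(\epsilon^2\sqrt d)$.

For $\eta\le m^{-3}$ and $\lambda\le1$, rounding preserves the signs $s_r$ and moves each $z_r/\kappa$ by at most $\epsilon^2$. This adds an error of the same order. By Markov's inequality, the matrix $\sqrt{2\pi}S/\epsilon$ computed from the checkpoint is w.h.p. within $dm^{-1/4}$ of $\Sigma$ in Frobenius norm.

By the Davis–Kahan theorem, the error in the spectral projection is at most a constant times this error divided by the eigenvalue gap. It is at most $d^{-2}$ for a sufficiently large polynomial $m$. Lemma 3 completes the proof. ∎

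### A.5 Proof of Theorem 5

The dataset is clustered with $\mu=\gamma=1/d$ and $\nu=0$. The assumptions give $\kappa\le1/(4\sqrt d)$ and $\kappa\sqrt m=5n\bar\mu=o(\tau)$. The Gram matrix of the inputs has operator norm at most $1+n\bar\mu\le2$.

**Part 1.** On $[0,2n]$, (3) gives $1/2\le\alpha_r\le2$, so the coefficients in (4) satisfy $0\le b_{ri}\le4/\sqrt m$. With $Z=e^{\lambda t}W$,
$$\|Z\|_F\le2\kappa\sqrt{md}+4\sqrt{2n}\le11n\log n.\tag{11}$$
W.h.p., $\frac1m\sum_r|w_r(0)^\top x_i|\le\kappa$ for all $i$. Hence, on this interval,
$$|f(x_i)|\le2\kappa\sqrt m+8(1+n\bar\mu)\le10,\qquad\rho_i\ge c/n.\tag{12}$$

For $i\ne j$, consider the units with $s_r=y_i$, $w_r(0)^\top x_i\ge\kappa$ and $w_r(0)^\top x_j\le-\kappa$. Each unit qualifies with probability at least an absolute constant. So w.h.p. there are at least $cm$ such units for every pair.

In (4), the inputs other than $x_k$ change the preactivation on $x_k$ by at most $4n\bar\mu/\sqrt m<\kappa$. For a qualifying unit, the gate on $x_j$ therefore stays closed on $[0,2n]$. The gate on $x_i$ stays open, and $z_r^\top x_i\ge b_{ri}$. By (12), $b_{ri}\ge c/\sqrt m$ for $t\ge n$. It follows that
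$$\|\sigma(Z^\top x_i)-\sigma(Z^\top x_j)\|\ge c\qquad(i\ne j,\ n\le t\le2n).\tag{13}$$

Rounding changes $Z$ by at most $e^2\eta\sqrt{md}=o(1)$ in Frobenius norm. So (11) and (13) persist, up to constants, for $\hat Z=e^{\lambda t}\hat W$. By Gaussian concentration, w.h.p. the $n$ training noises and the test noise all satisfy
$$\tau\|\hat Z^\top\xi\|\le\tau\|\hat Z\|_F\big(1+2\sqrt{\log n}\big)=o(1).$$
Since $\sigma$ is $1$-Lipschitz, every example has features within $o(1)$ of those of its prototype. By (13), the nearest neighbor has the correct label. The factor $e^{\lambda t}$ does not affect this decision.

**Part 2.** As after Lemma 2, we may give the learner $\mathcal G$ instead of the checkpoint. We use the second form of Theorem 1, so $E$ is spanned by unit vectors $u_\pm$ that are nonnegative combinations of the inputs of each class. We treat the components of the test input outside and inside $E$ separately.

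*Outside the plane.* Given $\mathcal G$, write $\Pi_{E^\perp}x_k=Op_k$, where $p_k\in E^\perp$ is known, $\|p_k\|\le1$, and $O$ is a uniform orthogonal map of $E^\perp$. Fix the training labels $k_1,\dots,k_{n_Q}$ and the test label $k$. By rotation invariance of the noise, the components in $E^\perp$ of the training inputs and the test input have the joint law of
$$O(p_{k_l}+\tau\xi_l)\quad(l\le n_Q),\qquad O(p_k+\tau\xi).$$

Let $Y$ have columns $p_{k_l}+\tau\xi_l$, and let $F$ be its range. Condition on $Y$. Composing $O$ on the right with a uniform orthogonal map that fixes $F$ pointwise does not change the joint law. So we may write the test component as
$$O(\Pi_Fp_k+\beta\theta+\tau\xi),$$
where $\beta\le1$ and $\theta$ is an independent uniform unit vector in the complement of $F$ within $E^\perp$. This complement has dimension at least $d/2$.

The $\chi^2$-divergence of $\beta\theta+\tau\xi$ from $\tau\xi$ is
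$$\mathbb E\,e^{\beta^2\theta^\top\theta'/\tau^2}-1\le e^{1/(d\tau^4)}-1=o(1).$$
Removing the shift $\Pi_Fp_k$ costs at most $\|\Pi_Fp_k\|/\tau$ in total variation. We have $\mathbb E\|Y^\top p_k\|^2\le2n_Q$. W.h.p., the smallest singular value of $Y$ is at least $\tau\sqrt d/2-\sqrt{n_Q}\ge\tau\sqrt d/4$. On that event,
$$\frac{\|\Pi_Fp_k\|}\tau\le\frac{4\|Y^\top p_k\|}{\tau^2\sqrt d},$$
and the right side has expectation $o(1)$. Thus we may replace the test component by $O\tau\xi$, which is independent of $k$, at a cost of $o(1)$ in accuracy.

*Inside the plane.* The only remaining information about $k$ is $\Pi_Ex_k$ plus planar Gaussian noise of scale $\tau$.

The coefficients of $u_\pm$ are nonnegative, as are inner products within a class. So each coefficient vector has $\ell_2$ norm at most $1$ and $\ell_1$ norm at most $\sqrt n$. This gives $|u_+^\top u_-|\le n\bar\mu$ and $|u_{-y_k}^\top x_k|\le\sqrt n\,\bar\mu$. Hence $\Pi_Ex_k$ lies within $3n\bar\mu\le\tau$ of the line $\mathbb Ru_{y_k}$.

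The bound on the Gram matrix gives $\sum_k\|\Pi_Ex_k\|^2\le4$. So at most $4\tau^{-2/3}$ of these points have norm above $\tau^{1/3}$. The others are covered by $O(\tau^{-2/3})$ discs of radius $2\tau$.

Let $\varphi_\tau$ be the density of the planar noise. For the subclasses whose points lie in one disc, the success probabilities of any classifier sum to at most
$$\int_E\sup_{b\in\text{disc}}\varphi_\tau(u-b)\,du=O(1).$$
The accuracy is therefore $O(\tau^{-2/3}/n)+o(1)=o(1)$.

**Part 3.** The lower bound follows from (12). Since $y_iy_jx_i^\top x_j>0$ for all $i,j$, (4) shows that $z_r^\top x_i$ is nondecreasing for every own input. W.h.p., each input $x_i$ has at least $m/5$ units of sign $y_i$ that are initially positive on it, and they remain so. Also $L(0)=\log2+o(1)$. For large $B$, Lemma 4 applies with $p=1/5$ and $\gamma=1/d$. It gives $L=o(1)$ for all $t\ge\lambda^{-1/2}$, which includes every time with $\eta e^{\lambda t}\ge d^B$. ∎
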